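\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\one}{\mathds{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spec}{sp}

\begin{document}
\title{When Common Noise Restores Uniqueness in Graphon Mean Field Games:
An Exact Criterion for Nonlinear Terminal Targets on Positive Semidefinite Graphons}
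\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-12mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
In a scalar linear-quadratic mean field game with a bounded Lipschitz coupling, a common noise makes the equilibrium unique. We ask when this remains true on a network. We take the scalar linear-quadratic graphon game with one additive common noise and add to its terminal target a bounded Lipschitz function of the local mean field. This function may depend on the node and has slope at least $-L$. Equilibria may use additional public signals. Suppose that the graphon $M$ is nonnegative and positive semidefinite, of any rank, and that the added function is the only coupling. We prove that uniqueness holds for all such functions, initial times and initial means if and only if the kernel of $M(I+\tau M)^{-2}$ is nonnegative for $0\le\tau\le LG_0$, where $G_0$ is an explicit constant. The threshold is the same for every nonzero noise intensity. If $M$ is also connected, the critical $\tau$ is at most $(\lambda_1\lambda_2)^{-1/2}$, where $\lambda_1,\lambda_2$ are the two largest eigenvalues, and uniqueness for all bounded Lipschitz targets holds only in rank one. An exact criterion is also proved for signed positive semidefinite graphons with linear couplings in the dynamics and costs, under a Riccati assumption and a nondegeneracy condition. Beyond the threshold, multiple equilibria come from a junction of three shocks that the noise cannot smooth.
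\end{minipage}
\end{center}

\section{Introduction}

Mean field games (MFGs) \cite{Huang,Lions} describe strategic behaviour in large homogeneous populations. Graphon mean field games (GMFGs) \cite{Caines,Gao,Aurell} extend them to populations spread over a large weighted graph. In both theories, uniqueness of the equilibrium on a long horizon is usually derived from a monotonicity condition. Such conditions fail when agents have a strong incentive to imitate each other.

A common noise can replace monotonicity. Tchuendom \cite{Tchuendom} considered scalar linear-quadratic (LQ) MFGs that depend on the conditional mean through bounded Lipschitz functions. He proved that any nonzero additive common noise makes the equilibrium unique; see also \cite{DT}. The conditional mean is one-dimensional, so the equilibrium solves a nondegenerate forward-backward stochastic differential equation (FBSDE). The restoration results \cite{Delarue19,BCCD} for more general games use specially designed noises that act in all directions of the population state.

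Xu, Gou, Huang and Gao \cite{Xu} introduced an additive common noise into LQ-GMFGs. They constructed an equilibrium for graphons of finite rank and, referring to \cite{Tchuendom}, left uniqueness open. Uniqueness in GMFGs with common noise has since been obtained by Djete \cite{Djete} and by Chen and Shi \cite{ChenShi}. Both works use monotonicity conditions, and the noise is not the source of uniqueness there. In a linear model it cannot be (Remark \ref{rem:linear}), so the substantial question concerns nonlinear couplings. The difficulty is that the mean field is now a function on $[0,1]$, while the noise moves it in a single direction. To our knowledge, no necessary and sufficient condition for such a degenerate noise to restore uniqueness has been published.

The present paper gives such a condition. We add to the terminal target of the model in \cite{Xu} a bounded Lipschitz function $h^\alpha(z)$ of the mean field at node $\alpha$. Its slope is at least $-L$ and may be arbitrarily large and positive. We allow weak equilibria, which may depend on public signals other than the common noise. From the LQ part of the model and the number $L$ we compute a response kernel $\Gamma_t(\alpha,\beta)$ and a noise exposure $e_t(\alpha)$. They are defined under solvability assumptions of Riccati type (Assumptions \ref{ass:riccati} and \ref{ass:resolvent}). The deciding condition is
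\begin{equation}\label{balance}
e_t(\alpha)\,\Gamma_t(\alpha,\beta)\,e_t(\beta)\ge 0\quad\text{for all }t\in[0,T]\text{ and a.e. }(\alpha,\beta).
\end{equation}

There are three main results. First, if \eqref{balance} holds and $|e_t|$ is bounded away from zero, then any nonzero common noise yields a unique equilibrium (Theorem \ref{thm:unique}). Here the graphon may be signed and of infinite rank. Second, if the graphon is positive semidefinite and \eqref{balance} fails, then for every nonzero noise intensity there are a smooth target and an initial time for which the game has two equilibria (Theorem \ref{thm:multiple}). Third, for nonnegative positive semidefinite graphons with purely terminal coupling, all side conditions disappear and we obtain the threshold stated in the abstract (Theorem \ref{thm:threshold}). Among connected graphons of this kind, the conclusion of \cite{Tchuendom} holds only in rank one. If two groups of nodes have common neighbours but no direct link, it fails for every $L>0$.

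The uniqueness proof has several antecedents. The idea that aggregate shocks and strategic complementarity together give uniqueness is due to Frankel and Pauzner \cite{FP}, in a model with two actions. Order-preserving structures were used in \cite{Dianetti,MouZhang,LionsSeeger} to construct minimal and maximal solutions of MFGs and master equations. For $L>0$ our targets need not be increasing, and we recover an order by moving a linear term into the dynamics, as in the loop transformations of feedback theory. We then use the continuation scheme of Delarue \cite{Delarue02} and a standard Cameron--Martin coupling. The main new ingredient is the converse. It is known that viscosity in one direction need not prevent singularities in another \cite{CGM}. We identify a configuration of three shocks that forces a discontinuity, and show that it can be built whenever \eqref{balance} fails.

Section 2 collects facts about graphons. Section 3 formulates the game and reduces it to an FBSDE. Sections 4 and 5 prove uniqueness and non-uniqueness, and Section 6 combines them. Section 7 treats an example in network security, and Section 8 concludes.

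\medskip
\noindent\emph{Notation}: We write $L^p=L^p[0,1]$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\|\cdot\|_\infty$ is the supremum norm. The constant function one is $\one$, the identity operator is $I$, and $|S|$ is the Lebesgue measure of $S$. The constant $C$ may change from line to line.

\section{Preliminaries}

As in \cite{Xu}, a graphon is a symmetric measurable function $M:[0,1]^2\to[-1,1]$. Its integral operator, also denoted by $M$, is compact and self-adjoint on $L^2$, and $\|Mx\|_\infty\le\|x\|$. The spectrum $\spec(M)$ consists of $0$ and the nonzero eigenvalues $\lambda_l$, with orthonormal eigenfunctions $f_l$. We call $M$ \emph{nonnegative} if $M(\alpha,\beta)\ge0$ a.e., and \emph{positive semidefinite} if $\spec(M)\subset[0,\infty)$. In the latter case we arrange $\lambda_1\ge\lambda_2\ge\cdots$. We call $M$ \emph{connected} if there is no $S$ with $0<|S|<1$ and $M=0$ a.e. on $S\times S^c$.

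\begin{lemma}\label{lem:calculus}
Let $F(t,\lambda)$ be smooth near $[0,T]\times\spec(M)$. Then $t\mapsto F(t,M)$ is continuously differentiable in the operator norms of $L^2$ and of $L^\infty$, and $MF(t,M)$ has a kernel that is bounded uniformly in $t$.
\end{lemma}
\begin{proof}
Write $F(t,\lambda)=F(t,0)+\lambda F_1(t,\lambda)$ with $F_1$ smooth. The first claim follows from the spectral theorem and $\|Mx\|_\infty\le\|x\|$. The kernel is $F(t,0)M(\alpha,\beta)+\ip{M(\alpha,\cdot)}{F_1(t,M)M(\beta,\cdot)}$.
\end{proof}

\begin{lemma}\label{lem:features}
Let $M$ be positive semidefinite and let $\HH$ be the closure of its range in $L^2$. For a.e. $\alpha$, the vector $\varphi(\alpha)=\sum_l\sqrt{\lambda_l}f_l(\alpha)f_l$ belongs to $\HH$ and $\|\varphi(\alpha)\|\le1$. Moreover $(M^{1/2}x)(\alpha)=\ip{\varphi(\alpha)}{x}$, and for bounded $F$ the kernel of $MF(M)$ is $\ip{\varphi(\alpha)}{F(M)\varphi(\beta)}$.
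\end{lemma}
\begin{proof}
For every interval $S$ we have $\sum_l\lambda_l\big(|S|^{-1}\int_Sf_l\big)^2=|S|^{-2}\int_{S\times S}M\le1$. Lebesgue's differentiation theorem and Fatou's lemma give $\sum_l\lambda_lf_l(\alpha)^2\le1$ a.e. The two formulas are eigenfunction expansions.
\end{proof}

A \emph{basis} on $[t_0,T]$ is a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions and an $(\mathcal F_t)$-Brownian motion $W^0$. The filtration may be larger than that of $W^0$. We write $E_t=E[\,\cdot\,|\mathcal F_t]$. Banach-valued random variables are strongly measurable, expectations are Bochner integrals, and martingales are taken right-continuous. Integrals of deterministic $C^1$ functions against $W^0$ are defined pathwise by integration by parts.

We use two classical facts. If $\Psi$ is a bounded Banach-valued functional of a Brownian path and $\gamma$ is a Cameron--Martin path, then the Cameron--Martin formula and Pinsker's inequality give
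\begin{equation}\label{CM}
\|E\Psi(W^0)-E\Psi(W^0-\gamma)\|\le\sup\|\Psi\|\cdot\Big(\int|\dot\gamma_t|^2dt\Big)^{1/2}.
\end{equation}
Ekeland's principle \cite{Ekeland} concerns a continuous function $F$, bounded below, on a nonempty complete metric space. For every $\epsilon>0$ it provides a point $q_*$ such that $F(q)\ge F(q_*)-\epsilon\,d(q,q_*)$ for all $q$.

\section{GMFGs with common noise and a nonlinear target}

\subsection{Limit graphon mean field game problems}

Fix an initial time $t_0\in[0,T)$, initial means $\mu\in L^\infty$ and a basis, whose filtration is the public information. The agent at node $\alpha$ has a square-integrable initial state with mean $\mu(\alpha)$ and a Brownian motion $w^\alpha$. These are defined on an extension of the basis and are independent of each other and of $\mathcal F_T$. Her control is square-integrable and progressively measurable for the filtration generated by them and $(\mathcal F_t)$. Given the mean field $z^\alpha$, her state and cost are
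\begin{align*}
dx_t^\alpha&=(Ax_t^\alpha+Bu_t^\alpha+Dz_t^\alpha)dt+\Sigma dw_t^\alpha+\Sigma_0dW_t^0,\\
J(u^\alpha)&=E\Big\{\int_{t_0}^T\Big[Q\big(x_t^\alpha-H(z_t^\alpha+\eta)\big)^2+R(u_t^\alpha)^2\Big]dt
+Q_T\big(x_T^\alpha-H(z_T^\alpha+\eta)-h^\alpha(z_T^\alpha)\big)^2\Big\}.
\end{align*}
The coefficients are real constants with $Q\ge0$, $R,Q_T>0$ and $B\ne0$. The choice $h=0$ gives the model of \cite{Xu}.

For $L\ge0$, let $\cH_L$ be the set of bounded measurable functions $h^\alpha(z)$ on $[0,1]\times\mathbb R$ that are Lipschitz in $z$, uniformly in $\alpha$, and for which $z\mapsto h^\alpha(z)+Lz$ is nondecreasing. For $z\in L^2$ we write $h(z)$ for the function $\alpha\mapsto h^\alpha(z(\alpha))$.

\begin{definition}
An \emph{equilibrium} is a basis together with a continuous adapted $L^2$-valued process $m$, with $E\sup_t\|m_t\|^2<\infty$, such that the optimal states against $z_t^\alpha=\ip{M(\alpha,\cdot)}{m_t}$ satisfy $E[x_t^\alpha|\mathcal F_T]=m_t(\alpha)$ for each $t$ and a.e. $(\alpha,\omega)$. It is \emph{strong} if $m$ is adapted to $W^0$. We say that the common noise \emph{restores uniqueness in $\cH_L$} if, for every $h\in\cH_L$, $t_0\in[0,T)$ and $\mu\in L^\infty$, all equilibria have the same law.
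\end{definition}

Allowing a general public filtration follows the weak solutions of \cite{CDL}. Put $\kappa=B^2/R$, and let $(\xi_t(\lambda),\pi_t(\lambda))$ solve
\begin{equation}\label{ode}
\dot\xi=(A+D\lambda)\xi-\kappa\pi,\qquad \dot\pi=-A\pi-Q(1-H\lambda)\xi,\qquad \xi_T=1,\quad\pi_T=Q_T(1-H\lambda).
\end{equation}

\begin{assumption}\label{ass:riccati}
$\xi_t(\lambda)>0$ for all $t\in[0,T]$ and $\lambda\in\spec(M)$.
\end{assumption}

This says that the Riccati equation for $\pi/\xi$ has a solution on $[0,T]$. For finite rank it is Assumption 3.3 of \cite{Xu}. It holds whenever $H\lambda\le1$ on $\spec(M)$, because \eqref{ode} is then cooperative in reversed time. We write $\xi_t=\xi_t(M)$ and $\pi_t=\pi_t(M)$, and define
\begin{equation}\label{BGn}
\cB_t=\kappa Q_T\,e^{-D(T-t)M}\xi_t^{-2},\qquad G_t=\int_t^T\cB_sds,\qquad n_t=\xi_t^{-1}\one .
\end{equation}
All operators that are functions of $M$ commute. By Lemma \ref{lem:calculus}, $\xi_t$ and $\cB_t$ are invertible on $L^\infty$, and $n\in C^1([0,T];L^\infty)$.

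\begin{proposition}\label{prop:reduction}
Under Assumption \ref{ass:riccati}, there is a deterministic continuous $L^\infty$-valued path $m^\eta$, independent of $h$, $t_0$ and $\mu$, with $m_T^\eta=0$ and the following property. A process $m$ is an equilibrium if and only if $m_{t_0}=\mu$ and $X_t=\xi_t^{-1}(m_t-m_t^\eta)$ solves
\begin{equation}\label{FB}
dX_t=\cB_tY_t\,dt+\Sigma_0n_t\,dW_t^0,\qquad Y_t=E_t[h(MX_T)].
\end{equation}
In that case $z_T=MX_T$.
\end{proposition}
\begin{proof}
Let $P_t=\pi_t(0)/\xi_t(0)$, so that $\dot P+2AP-\kappa P^2+Q=0$ and $P_T=Q_T$. Given $m$, put $z=Mm$ and let $g$ solve the linear backward equation
\[
dg_t=-\big[(A-\kappa P_t)g_t+DP_tz_t-QH(z_t+\eta\one)\big]dt+d(\text{martingale}),\qquad g_T=-Q_T\big[H(z_T+\eta\one)+h(z_T)\big].
\]
Under the feedback $u^\alpha=-(B/R)(Px^\alpha+g^\alpha)$, It\^o's formula shows that $Px^\alpha+g^\alpha$ solves the adjoint equation of the cost $J/2$. Since $J$ is strictly convex, this feedback is the unique optimal control; compare \cite[Proposition 3.1]{Xu}. Taking conditional means, we see that $m$ is an equilibrium if and only if $m_{t_0}=\mu$ and, for some $p$ (necessarily $p=Pm+g$),
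\begin{equation}\label{mp}
\left\{\begin{aligned}
dm_t&=\big[(A+DM)m_t-\kappa p_t\big]dt+\Sigma_0\one\,dW_t^0,\\
dp_t&=-\big[Ap_t+Q(I-HM)m_t-QH\eta\one\big]dt+d(\text{martingale}),\\
p_T&=Q_T\big[(I-HM)m_T-H\eta\one-h(Mm_T)\big].
\end{aligned}\right.
\end{equation}
Let $(m^\eta,p^\eta)$ solve the first two equations without noise and martingale terms, with terminal value $(0,-Q_TH\eta\one)$. Put
\[
Y_t=Q_T^{-1}e^{D(T-t)M}\big[\pi_t(m_t-m_t^\eta)-\xi_t(p_t-p_t^\eta)\big].
\]
The map $(m,p)\mapsto(X,Y)$ is a bijection. By \eqref{ode}, the first equation of \eqref{mp} is equivalent to the first equation of \eqref{FB}. Given that, the second says that $Y$ is a martingale, and the third says that $Y_T=h(MX_T)$.
\end{proof}

The map $x\mapsto h(Mx)$ is Lipschitz from $L^2$ to $L^\infty$. Hence a solution of \eqref{FB} that starts in $L^\infty$ is a continuous $L^\infty$-valued process, and $\|Y_t\|_\infty\le\|h\|_\infty$.

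\begin{remark}\label{rem:linear}
If $h=0$, then $Y=0$. Under Assumption \ref{ass:riccati} the linear game therefore has exactly one equilibrium on each basis, for any graphon. The noise plays no part in this: it cancels from the difference of two solutions.
\end{remark}

\subsection{The response kernel and the noise exposure}

Fix $L\ge0$. The next assumption is automatic if $L=0$ or if $M$ is positive semidefinite.

\begin{assumption}\label{ass:resolvent}
The operator $I+LMG_t$ is invertible on $L^2$ for every $t\in[0,T]$.
\end{assumption}

We define
\begin{equation}\label{Gamma}
\cR_t=(I+LMG_t)^{-1},\qquad \Gamma_t=M\cB_t\cR_t^2,\qquad e_t=M\cR_tn_t .
\end{equation}
By Lemma \ref{lem:calculus}, $\Gamma_t$ has a bounded kernel $\Gamma_t(\alpha,\beta)$ and $e\in C^1([0,T];L^\infty)$. These objects describe the linear game with terminal slope $H-L$. The kernel measures how the terminal mean field at $\alpha$ responds to the target that node $\beta$ expects at time $t$. The exposure measures its response to a common shock at time $t$.

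\begin{lemma}\label{lem:shift}
If $(X,Y)$ solves \eqref{FB} from a deterministic point, then $\widetilde X_t=\cR_tX_t$ and $\widetilde Y_t=\cR_t^{-1}Y_t+LMX_t$ solve
\begin{equation}\label{FBtilde}
d\widetilde X_t=\cB_t\cR_t^2\widetilde Y_t\,dt+\Sigma_0\cR_tn_t\,dW_t^0,\qquad \widetilde Y_t=E_t\big[h(M\widetilde X_T)+LM\widetilde X_T\big].
\end{equation}
\end{lemma}
\begin{proof}
The first equation follows from $\dot\cR_t=LM\cB_t\cR_t^2$. The second follows from $E_tX_T=X_t+G_tY_t$.
\end{proof}

\section{Uniqueness of the equilibrium}

In this section $\Sigma_0\ne0$, $h\in\cH_L$, and Assumptions \ref{ass:riccati} and \ref{ass:resolvent} hold, together with the following one.

\begin{assumption}\label{ass:order}
There are a measurable function $\varsigma:[0,1]\to\{-1,1\}$ and a constant $C_*>0$ such that, for every $t\in[0,T]$,
\[
\varsigma(\alpha)\Gamma_t(\alpha,\beta)\varsigma(\beta)\ge0,\qquad \int_0^1|\Gamma_t(\alpha,\beta)|d\beta\le C_*\,\varsigma(\alpha)e_t(\alpha)\qquad\text{a.e.}
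\]
\end{assumption}

Write $x\preceq x'$ if $\varsigma\cdot(x'-x)\ge0$ a.e. Both $\Gamma_t$ and $z\mapsto h(z)+Lz$ preserve this order, and $\Gamma_t\varsigma\preceq C_*e_t$. Lipschitz constants in this section refer to $L^\infty$. Let $b$ be the supremum of the norms of $\cB_t$ on $L^\infty$. The constants $C$ and $C_0$ do not depend on $h$ or $\Sigma_0$.

A \emph{decoupling field} on $[t_1,T]$ is a continuous map $V:[t_1,T]\times L^\infty\to L^\infty$, uniformly Lipschitz in its second argument, with the following property. For every $t\ge t_1$, every basis and every $\mathcal F_t$-measurable initial value in $L^\infty$, system \eqref{FB} has exactly one solution on $[t,T]$, and $Y_s=V(s,X_s)$. Necessarily $\|V\|_\infty\le\|h\|_\infty$. The map $V(T,x)=h(Mx)$ is a decoupling field on $\{T\}$.

\begin{lemma}\label{lem:local}
Let $V$ be a decoupling field on $[t_1,T]$ with $\Lip V(t_1,\cdot)\le\Lambda$, where $\Lambda>0$. Then $V$ extends to $[(t_1-\frac1{2b\Lambda})^+,T]$, with Lipschitz constant at most $2\Lambda$ on the added interval.
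\end{lemma}
\begin{proof}
Let $t$ lie in the added interval. Given a bounded $\mathcal F_{t_1}$-measurable variable $\chi$ in $L^\infty$, put $Y_s=E_s\chi$ and let $X$ solve the forward equation on $[t,t_1]$. Solutions of \eqref{FB} on $[t,T]$ correspond exactly to fixed points of $\chi\mapsto V(t_1,X_{t_1})$. This map is a contraction of ratio $1/2$ in the essential supremum norm. Its fixed point is $2\Lambda$-Lipschitz in the initial value.

For a deterministic initial value $x$, the Picard iterates from $\chi=0$ are functionals of the increments of $W^0$ after $t$. Thus $V(t,x):=Y_t$ is deterministic and does not depend on the basis. The identity $Y_t=V(t,X_t)$ extends to countably valued initial values by pasting, and to all initial values by uniform approximation. Restricting a solution to $[s,T]$ gives $Y_s=V(s,X_s)$. Finally, $V(t,x)=EV(s,X_s)$ yields continuity in time.
\end{proof}

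The next lemma shows that regularity in the direction of the noise controls regularity in all directions. Put
\[
\ell(t)=\sup_{x\in L^\infty,\ \epsilon>0}\epsilon^{-1}\|V(t,x+\epsilon n_t)-V(t,x)\|_\infty .
\]

\begin{lemma}\label{lem:order}
There is $C_0$ such that every decoupling field satisfies $\Lip V(t,\cdot)\le C_0(1+\ell(t))$.
\end{lemma}
\begin{proof}
Let $\widetilde V(t,x)=\cR_t^{-1}V(t,x)+LMx$. We claim that
\begin{equation}\label{monotone}
M\cR_tx\preceq M\cR_tx'\quad\Longrightarrow\quad\widetilde V(t,x)\preceq\widetilde V(t,x').
\end{equation}
This is true at $T$. Suppose that it is true at $t_2$, and let $t<t_2$. By Lemma \ref{lem:shift}, for the solution from $(t,x)$ the variable $\widetilde Y_{t_2}$ is a fixed point of
\[
\chi\mapsto\widetilde V\big(t_2,\cR_{t_2}^{-1}\widetilde X(x,\chi)\big),\qquad
\widetilde X(x,\chi)=\cR_tx+\int_t^{t_2}\cB_s\cR_s^2E_s\chi\,ds+\Sigma_0\int_t^{t_2}\cR_sn_sdW_s^0 .
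\]
This map is a contraction on $L^1(\Omega;L^\infty)$ if $t_2-t$ is smaller than a number that depends on $V$ but not on $t_2$. If $M\cR_tx\preceq M\cR_tx'$ and $\chi\preceq\chi'$, then
\[
M\widetilde X(x',\chi')-M\widetilde X(x,\chi)=M\cR_t(x'-x)+\int_t^{t_2}\Gamma_sE_s[\chi'-\chi]ds\succeq0 .
\]
So the Picard iterates from $0$ for $x$ and for $x'$ are ordered, and so are the fixed points. Taking expectations gives \eqref{monotone} at $t$. Finitely many such steps prove the claim.

Now let $\|v\|_\infty\le\epsilon$. Since $M\cR_tv=\Gamma_t(\cB_t\cR_t)^{-1}v$, Assumption \ref{ass:order} gives
\[
\pm M\cR_tv\preceq C\epsilon\,\Gamma_t\varsigma\preceq c\epsilon\,e_t=M\cR_t(c\epsilon n_t),\qquad c=CC_* .
\]
By \eqref{monotone}, $\widetilde V(t,x+v)$ lies between $\widetilde V(t,x-c\epsilon n_t)$ and $\widetilde V(t,x+c\epsilon n_t)$. Hence
\[
\|\widetilde V(t,x+v)-\widetilde V(t,x)\|_\infty\le\max_\pm\|\widetilde V(t,x\pm c\epsilon n_t)-\widetilde V(t,x)\|_\infty\le C\epsilon(1+\ell(t)).
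\]
The lemma follows from $V(t,x)=\cR_t(\widetilde V(t,x)-LMx)$.
\end{proof}

\begin{lemma}\label{lem:apriori}
Every decoupling field satisfies $\Lip V(t,\cdot)\le C\big(1+\Lip h+\|h\|_\infty^2/\Sigma_0^2\big)$, with $C$ independent of its interval of definition.
\end{lemma}
\begin{proof}
Let $\Lambda=\max\{1,\Lip h,\sup_t\Lip V(t,\cdot)\}$ and $S=\sup_t(\|n_t\|_\infty+\|\dot n_t\|_\infty)$. Choose $c>0$ with $2bc\le1$ and $2C_0S(1+4b)c\le1$, and put $\delta=c/\Lambda$. If $t>T-\delta$, Lemma \ref{lem:local} gives $\Lip V(t,\cdot)\le2\max\{1,\Lip h\}$.

Let $t\le T-\delta$. For a continuous path $\omega$, let $X^x(\omega)$ solve
\[
X_r=x+\int_t^r\cB_sV(s,X_s)ds+\Sigma_0\int_t^rn_sd\omega_s,\qquad t\le r\le t+\delta .
\]
Then $V(t,x)=EV(t+\delta,X^x_{t+\delta}(W^0))$. Take $\gamma_r=\epsilon(r-t)/(\Sigma_0\delta)$, and compare $X'=X^{x+\epsilon n_t}(\omega-\gamma)$ with $X=X^x(\omega)$. We have
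\[
X_r'-X_r=\epsilon\Big(n_t-\frac1\delta\int_t^rn_sds\Big)+\int_t^r\cB_s\big[V(s,X_s')-V(s,X_s)\big]ds .
\]
Since $b\Lambda\delta\le1/2$, this gives $\sup_r\|X_r'-X_r\|_\infty\le4S\epsilon$. At $r=t+\delta$ the first term has norm at most $S\delta\epsilon$, so
\[
\|X_{t+\delta}'-X_{t+\delta}\|_\infty\le S\delta\epsilon+4Sb\Lambda\delta\epsilon\le\frac{\epsilon}{2C_0}.
\]
Together with \eqref{CM}, this shows that $\ell(t)\le\|h\|_\infty/(|\Sigma_0|\sqrt\delta)+\Lambda/(2C_0)$. Lemma \ref{lem:order} now yields
\[
\Lambda\le\max\Big\{2,\ 2\Lip h,\ C_0+\frac{C_0\|h\|_\infty}{|\Sigma_0|\sqrt c}\sqrt\Lambda+\frac\Lambda2\Big\}.
\]
As $\Lambda$ is finite, the bound follows.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $M$ be any graphon, let $\Sigma_0\ne0$, and let Assumptions \ref{ass:riccati}, \ref{ass:resolvent} and \ref{ass:order} hold. Then the common noise restores uniqueness in $\cH_L$. More precisely, for every $h\in\cH_L$, $t_0$ and $\mu$, each basis carries exactly one equilibrium. It is strong and its law does not depend on the basis.

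Assumption \ref{ass:order} holds in particular if \eqref{balance} holds and $\operatorname{ess\,inf}|e_t|>0$ for every $t$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:apriori}, Lemma \ref{lem:local} can be iterated with a fixed step. This gives a decoupling field on $[0,T]$. The process $X$ solves a Lipschitz equation with additive noise, so it is a fixed nonanticipating functional of $W^0$. Proposition \ref{prop:reduction} gives the conclusion.

For the last statement, continuity of $e$ in $L^\infty$ shows that the lower bound on $|e_t|$ is uniform and that $\varsigma=\operatorname{sign}e_t$ does not depend on $t$. The kernel $\Gamma_t$ is bounded, so Assumption \ref{ass:order} holds with this $\varsigma$.
\end{proof}

\section{Non-uniqueness of the equilibrium}

In this section $M$ is positive semidefinite and Assumption \ref{ass:riccati} holds. We work in the space $\HH$ of Lemma \ref{lem:features}. There $\cB_t$, $\cR_t$ and, for $t<T$, $G_t$ are positive and invertible. We show that uniqueness would give a continuous field that almost differentiates a deterministic value function. We then construct a value function for which no such field exists.

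\subsection{A consequence of uniqueness}

For $h\in\cH_L$ and $Z\in\HH$, put
\[
\Phi_h(Z)=\int_0^1\int_0^{\ip{\varphi(\alpha)}{Z}}h^\alpha(z)\,dz\,d\alpha,\qquad\text{so that}\qquad\nabla\Phi_h(Z)=M^{1/2}h(M^{1/2}Z).
\]
Then $\|\nabla\Phi_h\|\le\|h\|_\infty$, and $\Phi_h+\frac L2\|\cdot\|^2$ is convex. Applying $M^{1/2}$ to \eqref{FB}, with a noise intensity $\sigma>0$, leads to
\begin{equation}\label{FBH}
dZ_t=\cB_ta_t\,dt+\sigma M^{1/2}n_t\,dW_t^0,\qquad a_t=E_t[\nabla\Phi_h(Z_T)].
\end{equation}
We call $(h,\sigma)$ \emph{determinate} if, for each $(t,Z)\in[0,T)\times\HH$, all solutions of \eqref{FBH} from $(t,Z)$, on all bases, have the same value of $E\nabla\Phi_h(Z_T)$. We denote this value by $U(t,Z)$. We also define
\begin{equation}\label{value}
v_h(t,Z)=\sup_{a\in\HH}\Big\{\Phi_h(Z+G_ta)-\frac12\ip{a}{G_ta}\Big\}.
\end{equation}

\begin{lemma}\label{lem:control}
Let $(h,\sigma)$ be determinate. Then $U$ is well defined and continuous on $[0,T)\times\HH$. From every initial condition, \eqref{FBH} has a solution with $a_t=U(t,Z_t)$ for $t<T$. Moreover, with $C$ independent of $(h,\sigma)$,
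\begin{equation}\label{subgradient}
v_h(t,Z')\ge v_h(t,Z)+\ip{U(t,Z)}{Z'-Z}-\frac L2\|Z'-Z\|^2-C\|h\|_\infty\sigma .
\end{equation}
\end{lemma}
\begin{proof}
System \eqref{FBH} is the first-order condition of a stochastic control problem. The details are in the Appendix.
\end{proof}

\subsection{A junction that the noise cannot smooth}

Let $\cB$ be a bounded, positive, invertible operator on $\HH$, and let $n\in\HH$. Consider two vectors $k_\pm$ with $\ip{k_-}{n}<0<\ip{k_+}{n}$. There are unique weights $\omega_\pm>0$, with sum one, such that $\bar k=\omega_+k_++\omega_-k_-$ is orthogonal to $n$. Define
\[
\phi_\pm(t,x)=\ip{k_\pm}{x}-\frac t2\ip{k_\pm}{\cB k_\pm},\qquad\phi=\max\{0,\phi_+,\phi_-\},\qquad
\theta(k)=\frac12\sum_\pm\omega_\pm\ip{k_\pm}{\cB k_\pm}-\ip{\bar k}{\cB k}.
\]
The gradient of $\phi$ takes the values $0,k_+,k_-$ on three regions, which meet along an edge. The coordinate
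\[
y(t,x)=-\omega_+\phi_+(t,x)-\omega_-\phi_-(t,x)=\theta(0)t-\ip{\bar k}{x}
\]
vanishes on that edge and is not affected by noise in the direction $n$. Under the drift $\cB k$, its velocity is $\theta(k)$. We always have $\theta(0)>0$. We call $(k_+,k_-)$ a \emph{singular junction for $(\cB,n)$} if $\theta(k_+)<0$ and $\theta(k_-)<0$.

\begin{lemma}\label{lem:junction}
For every singular junction there are $\varrho,\varepsilon>0$ such that no continuous map $K:[0,1]\times\HH\to\HH$ has both of the following properties.
\begin{enumerate}[(a)]
\item $\phi(t,x')\ge\phi(t,x)+\ip{K(t,x)}{x'-x}-\varepsilon$ whenever $\|x\|\le\varrho$ and $\|x'-x\|\le1$.
\item From every $(t_*,x_*)\in[0,1)\times\HH$ there is a continuous adapted process $x_t=x_*+\int_{t_*}^t\beta_sds+\zeta_tn$, with $\zeta$ real-valued and $\zeta_{t_*}=0$, such that $K(t,x_t)$ is a martingale and $\|\beta_t-\cB K(t,x_t)\|\le\varepsilon$ whenever $\|x_t\|\le\varrho$.
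\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: constants.} Since $\theta$ is not constant, $\bar k\ne0$. Put
\[
\gamma=-\tfrac14\max_\pm\theta(k_\pm),\qquad\delta=\min\{1,\gamma/4\},\qquad C_1=1+\max_\pm\|k_\pm\|,\qquad C_2=1+\|\cB\|C_1 .
\]
Let $x^\perp$ be the component of $x$ orthogonal to the plane spanned by $n$ and $\bar k$. On that plane the map $x\mapsto(\ip{k_+}{x},\ip{k_-}{x})$ is a bijection onto $\mathbb R^2$. Indeed, a vector in its kernel is orthogonal to $\bar k$, hence a multiple of $n$, hence zero. The inequalities $\phi_\pm\le\delta$ and $y\le\delta$ bound $\phi_\pm$ from both sides. We can therefore choose $\varrho$ so that, for $t\in[0,1]$,
\begin{equation}\label{inside}
\|x^\perp\|\le C_2,\quad\phi(t,x)\le\delta,\quad y(t,x)\le\delta\quad\Longrightarrow\quad\|x\|<\varrho .
\end{equation}
Choose $\varepsilon\in(0,1]$ with $\varepsilon C_1\|\cB\bar k\|\le\gamma\delta$ and $\varepsilon\|\bar k\|\le\gamma/4$. Suppose that $K$ satisfies (a) and (b), and put $\Theta=\theta\circ K$.

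\emph{Step 2: the field away from the shocks.} Let $\|x\|\le\varrho$. By (a), $\|K(t,x)\|\le C_1$, so the drift in (b) has norm at most $C_2$ there. Apply (a) with $x'=x-(\delta/C_1)\cB\bar k/\|\cB\bar k\|$. If $\phi(t,x)\ge\delta$, then $\phi=\max_\pm\phi_\pm$ at both points, and so $\phi(t,x')-\phi(t,x)\le\max_\pm\ip{k_\pm}{x'-x}$. If both $\phi_\pm(t,x)\le-\delta$, then $\phi$ vanishes at both points. Consequently,
\begin{equation}\label{signs}
\begin{aligned}
\phi(t,x)\ge\delta\quad&\Longrightarrow\quad\Theta(t,x)\le\max_\pm\theta(k_\pm)+\gamma=-3\gamma,\\
\max_\pm\phi_\pm(t,x)\le-\delta\quad&\Longrightarrow\quad\Theta(t,x)\ge\theta(0)-\gamma>-\gamma .
\end{aligned}
\end{equation}

\emph{Step 3: an extremal point.} Let $F(t,x)=y(t,x)+\gamma t$, and consider the closed set
\[
\mathcal Z=\big\{(t,x)\in[0,1]\times\HH:\ \|x\|\le\varrho,\ \ \|x^\perp\|\le C_2t,\ \ F(t,x)\le\delta,\ \ \Theta(t,x)\ge-2\gamma\big\}.
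\]
By \eqref{inside} and \eqref{signs}, it contains the point $(0,x)$ with $x^\perp=0$ and $\phi_\pm(0,x)=-\delta$. On $\mathcal Z$ we have $\phi<\delta$ by \eqref{signs}. Hence $\|x\|<\varrho$ and $y>-\delta$ there, and $F\le\delta$ gives $t\le1/2$.

Let $\Pi$ be the orthogonal projection onto $n^\perp$. The image of $\mathcal Z$ under $(t,x)\mapsto(t,\Pi x)$ is closed, because the discarded real coordinate is bounded. The function $F$ depends only on $(t,\Pi x)$. Fix $\epsilon'>0$ smaller than both $\|\bar k\|$ and $\gamma/(4+4C_2)$. Ekeland's principle gives $(t_*,x_*)\in\mathcal Z$ such that
\begin{equation}\label{ekeland}
F(t,x)\ge F(t_*,x_*)-\epsilon'\big(|t-t_*|+\|\Pi(x-x_*)\|\big)\qquad\text{for all }(t,x)\in\mathcal Z .
\end{equation}
We must have $\Theta(t_*,x_*)=-2\gamma$. Otherwise, by continuity, $(t_*,x_*+u\bar k)\in\mathcal Z$ for small $u>0$. At this point $F$ is smaller by $u\|\bar k\|^2$, which contradicts \eqref{ekeland}.

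\emph{Step 4: the contradiction.} Start the process of (b) at $(t_*,x_*)$, and let
\[
\tau=\inf\{t\ge t_*:\ \Theta(t,x_t)\ge-3\gamma/2\ \text{ or }\ \|x_t\|\ge\varrho\}\wedge1 .
\]
By continuity, $\tau>t_*$ almost surely. The term $\zeta_tn$ does not affect $F(t,x_t)$, $\Pi x_t$ or $x_t^\perp$. For a.e. $t<\tau$,
\[
\frac d{dt}F(t,x_t)=\theta(0)-\ip{\bar k}{\beta_t}+\gamma\le\Theta(t,x_t)+\varepsilon\|\bar k\|+\gamma\le-\frac\gamma4 .
\]
Therefore, almost surely,
\begin{equation}\label{descent}
F(\tau,x_\tau)\le F(t_*,x_*)-\frac\gamma4(\tau-t_*),\qquad\|\Pi(x_\tau-x_*)\|\le C_2(\tau-t_*),\qquad\|x_\tau^\perp\|\le C_2\tau .
\end{equation}
Since $\theta$ is affine, optional stopping gives $E\Theta(\tau,x_\tau)=-2\gamma$. Thus $\Theta(\tau,x_\tau)\ge-2\gamma$ with positive probability. On that event $(\tau,x_\tau)\in\mathcal Z$, and \eqref{descent} contradicts \eqref{ekeland}.
\end{proof}

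\subsection{Construction of the target}

\begin{lemma}\label{lem:construction}
Suppose that \eqref{balance} fails. Then there are a time $r<T$, a singular junction for $(\cB_r,M^{1/2}n_r)$, a function $v^0$, constants $c_N$ and targets $h_N\in\cH_L$, smooth in $z$, such that:
\begin{enumerate}[(i)]
\item $v^0(r+st,sx)=s\phi(t,x)+O(s^2)$ as $s\downarrow0$, uniformly for $t\in[0,1]$ and $x$ in bounded sets;
\item $v_{h_N}+c_N\to v^0$ uniformly on bounded subsets of $[0,T']\times\HH$, for every $T'<T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a.e. $\alpha$, the vector $\varphi(\alpha)$ lies in the support of the law of $\varphi$. By Lemma \ref{lem:features}, there are thus a time $r$ and points $\varphi_1,\varphi_2$ of this support such that
\[
\epsilon_1\epsilon_2\ip{\varphi_1}{\cB_r\cR_r^2\varphi_2}<0,\qquad\text{where }\epsilon_i=\ip{\varphi_i}{\cR_rM^{1/2}n_r}.
\]
This inequality is open in $r$. Since $\frac d{dt}(G_t\cR_t)=-\cB_t\cR_t^2$, we can move $r$ slightly so that also $r<T$ and $\ip{\varphi_1}{G_r\cR_r\varphi_2}\ne0$. Put
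\[
p_i=\varphi_i/\epsilon_i,\qquad q_i=\cR_rp_i,\qquad b_{ij}=\ip{q_i}{\cB_rq_j},\qquad g=\ip{p_1}{G_r\cR_rp_2}.
\]
Then $\ip{q_i}{M^{1/2}n_r}=1$, $b_{ii}>0$, $b_{12}<0$ and $g\ne0$.

For finite sets $\mathcal J_i\subset\mathbb R$ and numbers $d_i(j)$, to be chosen below, define
\[
\psi_i(z)=\max_{j\in\mathcal J_i}\Big\{jz+d_i(j)-\frac{j^2}2\ip{p_i}{G_r\cR_rp_i}\Big\},\qquad
\Phi^0(Z)=\sum_{i=1}^2\psi_i(\ip{p_i}{Z})-\frac L2\ip{Z}{MZ}.
\]
Let $v^0$ be given by \eqref{value} with $\Phi^0$ in place of $\Phi_h$. For a fixed pair $(j_1,j_2)$, write $p=j_1p_1+j_2p_2$. The maximization in $a$ is quadratic, with maximizer $\cR_t(p-LMZ)$. This gives
\begin{equation}\label{v0}
v^0(t,Z)=\max_{j_1,j_2}\Big\{c(j_1,j_2)+\ip{p}{\cR_tZ}+\frac12\ip{p}{(G_t\cR_t-G_r\cR_r)p}\Big\}-\frac L2\ip{Z}{M\cR_tZ},
\end{equation}
where $c(j_1,j_2)=d_1(j_1)+d_2(j_2)+j_1j_2g$. We will arrange that $c=0$ at $(0,0)$ and at two other pairs, and that $c<0$ at all remaining pairs. Only these three pairs matter near $(r,0)$. A Taylor expansion of \eqref{v0} then proves (i), with $k_\pm$ the values of $j_1q_1+j_2q_2$ at the two other pairs.

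\emph{Case $g>0$.} Take $\mathcal J_1=\{0,-1/b_{11}\}$, $\mathcal J_2=\{0,1/b_{22}\}$ and $d_1=d_2=0$. Then $k_-=-q_1/b_{11}$ and $k_+=q_2/b_{22}$. With $\rho=1/(b_{11}+b_{22})$, we have $\omega_-=\rho b_{11}$, $\omega_+=\rho b_{22}$, $\bar k=\rho(q_2-q_1)$ and $\theta(0)=\rho$. Hence
\[
\theta(k_-)=\rho\,b_{12}/b_{11}<0,\qquad\theta(k_+)=\rho\,b_{12}/b_{22}<0 .
\]

\emph{Case $g<0$.} For $\iota\in(0,\frac12)$, take $\mathcal J_1=\{0,1-\iota,1+\iota\}$ and $\mathcal J_2=\{0,-1\}$. Put $d_1(0)=d_2(0)=0$, $d_2(-1)=g/2$, and $d_1(j)=(j-\frac12)g$ for $j=1\pm\iota$. The two other pairs with $c=0$ are $(1\pm\iota,-1)$. Thus $k_\pm=(1\pm\iota)q_1-q_2$, $\omega_\pm=\frac12$ and $\bar k=q_1-q_2$, which is nonzero because $b_{12}<0$. As $\iota\to0$, both $\theta(k_\pm)$ tend to $-\frac12\ip{\bar k}{\cB_r\bar k}<0$. So the junction is singular for small $\iota$.

It remains to approximate $\Phi^0$. The sets $S_{i,N}=\{\alpha:\|\varphi(\alpha)-\varphi_i\|<1/N\}$ have positive measure. Let $\psi_{i,N}$ be a mollification of the convex function $\psi_i$ at scale $1/N$. Let $\chi_N$ be smooth, odd and constant near $\pm\infty$, with $0\le\chi_N'\le1$ and $\chi_N(z)=z$ for $|z|\le N$. Define
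\[
h_N^\alpha(z)=\sum_{i=1}^2\frac{\one_{S_{i,N}}(\alpha)}{|S_{i,N}|\,\epsilon_i}\,\psi_{i,N}'\Big(\frac z{\epsilon_i}\Big)-L\chi_N(z),\qquad c_N=\psi_{1,N}(0)+\psi_{2,N}(0).
\]
The sum is nondecreasing in $z$, so $h_N\in\cH_L$. Since $\|\varphi\|\le1$, we have $\Phi_{h_N}+c_N\to\Phi^0$ uniformly on bounded sets. Also $\Phi_{h_N}(Z)+c_N\le C(1+\|Z\|)$ uniformly in $N$, and $\Phi^0$ obeys the same bound. For $t\le T'$ the operators $G_t$ are uniformly positive. For $Z$ in a bounded set, the suprema in \eqref{value} can therefore be restricted to one fixed ball. This proves (ii).
\end{proof}

\begin{theorem}\label{thm:multiple}
Let $M$ be positive semidefinite, let Assumption \ref{ass:riccati} hold, and suppose that \eqref{balance} fails. Then for every $\Sigma_0\ne0$ and every $\mu\in L^\infty$ there are $t_0\in[0,T)$ and $h\in\cH_L$, smooth in $z$, for which the game has two equilibria with different laws of $z_T$.
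\end{theorem}
\begin{proof}
Take the objects of Lemma \ref{lem:construction}, and the numbers $\varrho,\varepsilon$ that Lemma \ref{lem:junction} assigns to the junction. We first find $N$ and $\sigma$ such that $(h_N,\sigma)$ is not determinate.

Suppose that $(h_N,\sigma)$ is determinate. The operators $\cS_t=\xi_t^{-1}\xi_r$ satisfy $\cS_r=I$ and $n_t=\cS_tn_r$. For small $s>0$, define the continuous map
\[
K(t,x)=U\big(r+st,\ s\,\cS_{r+st}\,x\big),\qquad t\in[0,1].
\]
Let $\|x\|\le\varrho$ and $\|x'-x\|\le1$. Dividing \eqref{subgradient} by $s$ and using Lemma \ref{lem:construction}, we obtain
\begin{equation}\label{rescaled}
\phi(t,x')\ge\phi(t,x)+\ip{\cS_{r+st}K(t,x)}{x'-x}-Cs-\frac{\delta_N+C\|h_N\|_\infty\sigma}s .
\end{equation}
Here $\delta_N\to0$, and $C$ does not depend on $s$, $N$ or $\sigma$. Given $s$, choose $N$ large and then $\sigma$ small, so that the last fraction is at most $s$. Then \eqref{rescaled} bounds $\|K(t,x)\|$ by a constant, and we may replace $\cS_{r+st}K$ by $K$ at a cost $Cs$. Thus (a) holds for small $s$.

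Next, let $Z$ be a solution given by Lemma \ref{lem:control}, and put $x_t=s^{-1}\cS_{r+st}^{-1}Z_{r+st}$. Then $K(t,x_t)=a_{r+st}$ is a martingale. The noise in $x_t$ is a real multiple of $M^{1/2}n_r$, and its drift is
\[
\beta_t=\cS_{r+st}^{-1}\big[\cB_{r+st}K(t,x_t)-s\,\dot{\cS}_{r+st}\,x_t\big].
\]
This differs from $\cB_rK(t,x_t)$ by at most $Cs$ when $\|x_t\|\le\varrho$. So (b) also holds for small $s$, which contradicts Lemma \ref{lem:junction}.

Hence, for some $N$, $\sigma$ and $(t_0,Z_*)$, system \eqref{FBH} has two solutions from $(t_0,Z_*)$ with different values of $E\nabla\Phi_{h_N}(Z_T)$. We transfer them to the game. Put $c=\Sigma_0/\sigma$, $x=\xi_{t_0}^{-1}(\mu-m_{t_0}^\eta)$ and
\[
h^\alpha(z)=c\,h_N^\alpha\Big(\frac{z-(Mx)(\alpha)}c+\ip{\varphi(\alpha)}{Z_*}\Big).
\]
This change preserves slopes, so $h\in\cH_L$. For either solution $Z$, define
\[
Y_t=c\,E_t[h_N(M^{1/2}Z_T)],\qquad X_t=x+\int_{t_0}^t\cB_uY_udu+\Sigma_0\int_{t_0}^tn_udW_u^0 .
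\]
Then $M^{1/2}(X_t-x)=c(Z_t-Z_*)$, so $h(MX_T)=Y_T$ and $(X,Y)$ solves \eqref{FB}. Proposition \ref{prop:reduction} gives two equilibria with initial means $\mu$. They have different values of $M^{1/2}E[h(z_T)]=c\,E\nabla\Phi_{h_N}(Z_T)$.
\end{proof}

\begin{remark}
The target in Theorem \ref{thm:multiple} depends on the node and on $\Sigma_0$. We do not claim that the two equilibria are strong. Since the coefficients are constant, starting at $t_0$ is the same as starting at $0$ with horizon $T-t_0$.
\end{remark}

\section{The exact criterion}

Theorems \ref{thm:unique} and \ref{thm:multiple} combine into the following statement, which allows signed weights and linear couplings.

\begin{theorem}\label{thm:criterion}
Let $M$ be positive semidefinite, let $\Sigma_0\ne0$, and let Assumption \ref{ass:riccati} hold. Suppose that $\operatorname{ess\,inf}|e_t|>0$ for every $t\in[0,T]$. Then the common noise restores uniqueness in $\cH_L$ if and only if \eqref{balance} holds.
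\end{theorem}

If the degree function $M\one$ is a positive constant, then so is $e_t$. The hypothesis on $e_t$ is then automatic, and \eqref{balance} reads $\Gamma_t(\alpha,\beta)\ge0$.

Now let $D=H=0$, so that $h$ is the only coupling. Assumption \ref{ass:riccati} holds, and $\xi_t$, $\cB_t$, $G_t$ are scalars. For example, $G_0=\kappa Q_TT/(1+\kappa Q_TT)$ when $A=Q=0$. For a nonnegative positive semidefinite graphon, define
\[
M_\tau=M(I+\tau M)^{-2},\qquad\tau^*(M)=\sup\big\{\tau\ge0:\ M_{\tau'}(\alpha,\beta)\ge0\text{ a.e. for all }\tau'\in[0,\tau]\big\}.
\]
If $\tau^*$ is finite, then $M_{\tau^*}$ has a nonnegative kernel by continuity.

\begin{theorem}\label{thm:threshold}
Let $M$ be nonnegative and positive semidefinite, and let $D=H=0$ and $\Sigma_0\ne0$. Then the common noise restores uniqueness in $\cH_L$ if and only if
\[
LG_0\le\tau^*(M).
\]
\end{theorem}
\begin{proof}
As $t$ ranges over $[0,T]$, the number $\tau=LG_t$ ranges over $[0,LG_0]$. Up to positive scalar factors that are continuous in $t$, the operator $\Gamma_t$ equals $M_\tau$, and $e_t$ equals
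\[
d_\tau:=M(I+\tau M)^{-1}\one=M_\tau(\one+\tau M\one).
\]
If $M_\tau$ has a nonnegative kernel, then $d_\tau\ge M_\tau\one$. Hence $LG_0\le\tau^*$ implies Assumption \ref{ass:order} with $\varsigma=\one$, and Theorem \ref{thm:unique} applies.

Suppose that $LG_0>\tau^*$. We have
\[
M\one=M_{\tau^*}(I+\tau^*M)^2\one\le(1+\tau^*)^2M_{\tau^*}\one\le(1+\tau^*)^2d_{\tau^*}.
\]
Since $M$ is nonnegative, also $|d_\tau-d_{\tau^*}|\le C|\tau-\tau^*|M\one$ for $\tau$ near $\tau^*$. So $d_\tau\ge cM\one$ near $\tau^*$, for some $c>0$. By the definition of $\tau^*$, there is such a $\tau\in(\tau^*,LG_0]$ with $M_\tau(\alpha,\beta)<0$ on a set of positive measure. For a.e. pair in this set, the rows $M(\alpha,\cdot)$ and $M(\beta,\cdot)$ are nonzero, so $d_\tau(\alpha)>0$ and $d_\tau(\beta)>0$. Thus \eqref{balance} fails, and Theorem \ref{thm:multiple} applies.
\end{proof}

\begin{remark}
The noise is essential here. If $\Sigma_0=0$ and $M\ne0$ is positive semidefinite, uniqueness fails already in $\cH_0$. Take $h=J\tanh$ and $X_0=0$. Every critical point in \eqref{value}, at $(t,Z)=(0,0)$, gives an equilibrium. The point $a=0$ is critical, and for large $J$ it is not a maximizer.
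\end{remark}

\begin{corollary}\label{cor}
Let $M\ne0$ be nonnegative and positive semidefinite.
\begin{enumerate}[(i)]
\item If $M$ has rank one, then $\tau^*(M)=\infty$. If $M$ is connected and has rank at least two, then $\tau^*(M)\le(\lambda_1\lambda_2)^{-1/2}$.
\item $\tau^*(M)\ge\operatorname{ess\,inf}M/(2\lambda_1)$.
\item If $M(\alpha,\beta)=0<\int_0^1M(\alpha,u)M(u,\beta)du$ on a set of positive measure, then $\tau^*(M)=0$.
\end{enumerate}
In particular, if $M$ is connected, $D=H=0$ and $\Sigma_0\neq0$, then the common noise restores uniqueness for all bounded Lipschitz targets if and only if $M$ has rank one.
\end{corollary}
\begin{proof}
In rank one, $M_\tau$ is a positive multiple of $M$. For a connected nonnegative graphon, the Perron--Jentzsch theorem \cite[Chapter V]{Schaefer} states that $\lambda_1$ is simple and has an a.e. positive eigenfunction. If $M_\tau$ has a nonnegative kernel, Schur's test with this eigenfunction gives $\|M_\tau\|=\lambda_1/(1+\tau\lambda_1)^2$. This number is then at least $\lambda_2/(1+\tau\lambda_2)^2$, and (i) follows from
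\begin{equation}\label{identity}
\lambda_1(1+\tau\lambda_2)^2-\lambda_2(1+\tau\lambda_1)^2=(\lambda_1-\lambda_2)(1-\tau^2\lambda_1\lambda_2).
\end{equation}
By Lemma \ref{lem:features}, $|M_\tau(\alpha,\beta)-M(\alpha,\beta)|\le\|I-(I+\tau M)^{-2}\|\le2\tau\lambda_1$, which proves (ii). The same lemma shows that the kernel of $M_\tau-M+2\tau M^2$ is uniformly $O(\tau^2)$, which proves (iii).
\end{proof}

\begin{example}
The uniform attachment graphon $M(\alpha,\beta)=1-\max(\alpha,\beta)$, considered in \cite{Gao,Xu}, has infinite rank. It is the Green function of $-d^2/d\alpha^2$ with a Neumann condition at $0$ and a Dirichlet condition at $1$. Put $k=\sqrt\tau$. Since $M_\tau=\partial_\tau[\tau M(I+\tau M)^{-1}]$, for $\alpha\le\beta$ we have
\[
M_\tau(\alpha,\beta)=\frac\partial{\partial\tau}\,\frac{k\cosh(k\alpha)\sinh(k(1-\beta))}{\cosh k}.
\]
This has the sign of $1/k+\alpha\tanh(k\alpha)+(1-\beta)\coth(k(1-\beta))-\tanh k$, whose infimum over $(\alpha,\beta)$ is $2/k-\tanh k$. Therefore $\tau^*(M)=k_*^2\approx4.27$, where $k_*\tanh k_*=2$.
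\end{example}

\section{An application example in network security}

As in \cite[Section 5]{Xu}, let the state be a user's safety level, the control her investment in security, and $W^0$ a disturbance of the whole network. We read the terminal target as the level she needs at a final audit. Increasing parts of $h$ describe pressure to keep up with her neighbours. Decreasing parts describe free riding on their protection.

Consider two communities of equal size. Let $M=\lambda_1+\lambda_2$ within a community and $M=\lambda_1-\lambda_2$ between them, where $0<\lambda_2<\lambda_1$ and $\lambda_1+\lambda_2\le1$. The nonzero eigenvalues are $\lambda_1$ and $\lambda_2$, and $M\one=\lambda_1\one$. The kernel of $MF(M)$ takes the two values $\lambda_1F(\lambda_1)\pm\lambda_2F(\lambda_2)$.

First let $D=H=0$. By Theorem \ref{thm:threshold} and \eqref{identity}, the common noise restores uniqueness in $\cH_L$ exactly when
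\[
LG_0\sqrt{\lambda_1\lambda_2}\le1 .
\]
So the bound in Corollary \ref{cor}(i) is attained. Multiplicity above this threshold does not depend on the symmetry of the example. For block graphons the failure of \eqref{balance} is an open condition. It persists when the two sizes differ slightly and $D\ne0$ is small. In that case the noise excites both eigenmodes, and $(DM,M\one)$ satisfies Kalman's rank condition on the range of $M$. Hence controllability of the mean field by the noise does not restore uniqueness.

Next let $A=D=0$, $\kappa=Q=Q_T=1$, $H<0$ and $L=0$. The linear part of the target now describes free riding, and $h$ is nondecreasing. With $\nu_l=\sqrt{1-H\lambda_l}$, we have
\[
\xi_{T-s}(\lambda_l)=\Xi_l(s):=\cosh(\nu_ls)+\nu_l\sinh(\nu_ls).
\]
The Wronskian $\Xi_1'\Xi_2-\Xi_1\Xi_2'$ is positive at $0$ and increasing, so $\Xi_1/\Xi_2$ increases strictly from $1$ to $\infty$. Let $T^*$ be the point where this ratio equals $\sqrt{\lambda_1/\lambda_2}$. By Theorem \ref{thm:criterion}, the common noise restores uniqueness in $\cH_0$ exactly when $T\le T^*$. The linear game itself has a unique equilibrium on every horizon.

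\section{Conclusions and future work}

We have characterized when one additive common noise restores uniqueness in scalar GMFGs with a nonlinear terminal target, for the positive semidefinite graphons covered by Theorems \ref{thm:criterion} and \ref{thm:threshold}. The answer is a sign condition on a kernel computed from the linear-quadratic part of the model.

Several questions remain. For indefinite graphons we have proved only sufficiency. Nonlinear running targets are not treated. We do not know whether the multiple equilibria can be chosen strong. It would also be interesting to find the least number of independent common noises that restores uniqueness on a given network.

\section*{Appendix}
\textbf{The proof of Lemma \ref{lem:control}}

\begin{proof}
\emph{The control problem.} Let $\mathcal A$ be the set of measurable $a:[0,T]\to\HH$ with $\|a_s\|\le\|h\|_\infty$ a.e. It is compact and metrizable in the weak topology of $L^2(0,T;\HH)$. On $C([0,T])\times\mathcal A$, with coordinates $(W^0,a)$, let $\mathcal F_s^*$ be generated by $W_u^0$ and $\int_0^ua$ for $u\le s$. Let $\mathcal P$ be the set of laws under which $W^0$ is an $(\mathcal F_s^*)$-Brownian motion. This set is tight. It is closed because independence is preserved under weak limits. Hence it is compact. Given $(t,Z)$, let $(Z_s)_{s\ge t}$ solve the forward equation in \eqref{FBH}, and put
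\[
\mathcal J(t,Z,\mathbb P)=E^{\mathbb P}\Phi_h(Z_T)-\frac12E^{\mathbb P}\int_0^T\ip{a_s}{\cB_sa_s}ds .
\]
Since $M^{1/2}$ is compact, $\Phi_h$ and $\nabla\Phi_h$ map weakly convergent sequences to norm convergent ones. Thus $E^{\mathbb P}\Phi_h(Z_T)$ and $E^{\mathbb P}\nabla\Phi_h(Z_T)$ are jointly continuous in $(t,Z,\mathbb P)$. The expected quadratic cost is lower semicontinuous in $\mathbb P$ and does not depend on $(t,Z)$. So $\mathcal J(t,Z,\cdot)$ has maximizers, and the set of maximizers has a closed graph in $(t,Z)$.

Let $\mathbb P$ be a maximizer. Pass to the usual augmentation and put $y_s=E_s\nabla\Phi_h(Z_T)$. For $u\in[0,1]$, the control $a+u\one_{[t,T]}(y-a)$ is admissible. Differentiating its payoff at $u=0$ gives
\[
E\int_t^T\ip{y_s-a_s}{\cB_s(y_s-a_s)}ds\le0 .
\]
Hence $a=y$ on $[t,T]$, and every maximizer solves \eqref{FBH}. In particular $U$ is well defined. The closed graph and the compactness of $\mathcal P$ show that $U$ is continuous.

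\emph{The Markov property.} The identity $a=y$ is equivalent to the countable family of conditions
\[
E\Big[\one_O\int_{s'}^{s''}\big(a_u-\nabla\Phi_h(Z_T)\big)du\Big]=0,
\]
where $s'<s''$ are rational times in $[t,T]$ and $O$ ranges over a countable algebra generating $\mathcal F_{s'}^*$. Indeed, these conditions say that $\int_t^\cdot(a_u-y_u)du$ is a martingale, and a continuous martingale of finite variation is constant. The Brownian property of $W^0$ is likewise a countable family of conditions.

Fix $s\in[t,T)$. The conditions with $s'\ge s$ remain true under almost every regular conditional law given $\mathcal F_s^*$. Such a law is therefore a solution of \eqref{FBH} from $(s,Z_s(\omega))$. By determinacy, $E[\nabla\Phi_h(Z_T)|\mathcal F_s^*]=U(s,Z_s)$. The right side is continuous in $s$, so it equals $y_s$.

\emph{Proof of \eqref{subgradient}.} For $a\in\mathcal A$, put $\bar a=G_t^{-1}\int_t^T\cB_sa_sds$. Expanding $\int_t^T\ip{a_s-\bar a}{\cB_s(a_s-\bar a)}ds\ge0$ gives $\int_t^T\ip{a_s}{\cB_sa_s}ds\ge\ip{\bar a}{G_t\bar a}$. Since $\Phi_h$ is $\|h\|_\infty$-Lipschitz,
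\[
\mathcal J(t,Z',\mathbb P)\le v_h(t,Z')+C\|h\|_\infty\sigma\qquad\text{for all }Z'\in\HH,\ \mathbb P\in\mathcal P .
\]
The supremum in \eqref{value} is attained, by coercivity and weak upper semicontinuity. A maximizer satisfies $a=\nabla\Phi_h(Z+G_ta)$, so the deterministic control $a\one_{[t,T]}$ belongs to $\mathcal A$. If $\mathbb P$ maximizes $\mathcal J(t,Z,\cdot)$, it follows that
\[
\mathcal J(t,Z,\mathbb P)\ge v_h(t,Z)-C\|h\|_\infty\sigma .
\]
For this $\mathbb P$, convexity of $\Phi_h+\frac L2\|\cdot\|^2$ gives
\[
\mathcal J(t,Z',\mathbb P)\ge\mathcal J(t,Z,\mathbb P)+\ip{U(t,Z)}{Z'-Z}-\frac L2\|Z'-Z\|^2 .
\]
The last three inequalities prove \eqref{subgradient}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Huang} M. Huang, R.P. Malham\'e and P.E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, Communications in Information and Systems, 6(3):221--252, 2006.
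\bibitem{Lions} J.M. Lasry and P.L. Lions, Mean field games, Japanese Journal of Mathematics, 2(1):229--260, 2007.
\bibitem{Caines} P.E. Caines and M. Huang, Graphon mean field games and their equations, SIAM Journal on Control and Optimization, 59(6):4373--4399, 2021.
\bibitem{Gao} S. Gao, P.E. Caines and M. Huang, LQG graphon mean field games: analysis via graphon invariant subspaces, IEEE Transactions on Automatic Control, 68(12):7482--7497, 2023.
\bibitem{Aurell} A. Aurell, R. Carmona and M. Lauri\`ere, Stochastic graphon games: II. The linear-quadratic case, Applied Mathematics and Optimization, 85(3):39, 2022.
\bibitem{Tchuendom} R.F. Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, Dynamic Games and Applications, 8:199--210, 2018.
\bibitem{DT} F. Delarue and R.F. Tchuendom, Selection of equilibria in a linear quadratic mean-field game, Stochastic Processes and their Applications, 130(2):1000--1040, 2020.
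\bibitem{Delarue19} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, Stochastics and Partial Differential Equations: Analysis and Computations, 7:598--678, 2019.
\bibitem{BCCD} E. Bayraktar, A. Cecchin, A. Cohen and F. Delarue, Finite state mean field games with Wright--Fisher common noise, Journal de Math\'ematiques Pures et Appliqu\'ees, 147:98--162, 2021.
\bibitem{Xu} D.-x. Xu, Z. Gou, N.-j. Huang and S. Gao, Linear-quadratic graphon mean field games with common noise, arXiv:2401.09030, 2024.
\bibitem{Djete} M.F. Djete, Non-exchangeable mean field games with moderate interactions and common noise, arXiv:2605.14901, 2026.
\bibitem{ChenShi} W. Chen and J. Shi, Well-posedness and propagation of chaos for fully coupled graphon-aggregated FBSDEs with common noise and applications, arXiv:2612.21350, 2026.
\bibitem{FP} D. Frankel and A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, Quarterly Journal of Economics, 115(1):285--304, 2000.
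\bibitem{Dianetti} J. Dianetti, Strong solutions to submodular mean field games with common noise and related McKean--Vlasov FBSDEs, arXiv:2212.12413, 2022.
\bibitem{MouZhang} C. Mou and J. Zhang, Minimal solutions of master equations for extended mean field games, arXiv:2303.00230, 2023.
\bibitem{LionsSeeger} P.L. Lions and B. Seeger, Linear and nonlinear transport equations with coordinate-wise increasing velocity fields, arXiv:2307.05819, 2023.
\bibitem{Delarue02} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case, Stochastic Processes and their Applications, 99(2):209--286, 2002.
\bibitem{CGM} C. Collot, T.-E. Ghoul and N. Masmoudi, Singularity formation for Burgers' equation with transverse viscosity, Annales Scientifiques de l'\'Ecole Normale Sup\'erieure, 55(4):1047--1133, 2022.
\bibitem{Ekeland} I. Ekeland, On the variational principle, Journal of Mathematical Analysis and Applications, 47(2):324--353, 1974.
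\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, The Annals of Probability, 44(6):3740--3803, 2016.
\bibitem{Schaefer} H.H. Schaefer, Banach Lattices and Positive Operators, Springer, Berlin, 1974.
\end{thebibliography}
\end{document}
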